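# THE EFFECTIVE DIMENSION OF COMPLEMENTARY PAVE SPECIFICATIONS FOR RANKING HETEROGENEOUS MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter Vector (PAVE) specifications rank candidate models for a task by the cosine similarity of fine-tuning updates of an auxiliary network. Recent experiments show that every auxiliary fails on some tasks and that voting among auxiliaries helps. We determine, up to logarithmic factors, how well *any* auxiliary or vote can do in a two-layer ReLU model of feature learning. Tasks and candidates have $k$ orthonormal features in dimension $d$. The auxiliaries have total width $\mathcal W$, and fine-tuning ends within relative squared distance $\eta$ of a minimum-norm fit. The minimax probability of misranking two well-separated candidates is then

$$\exp\big(-\widetilde\Theta(D)\big),\qquad D=\mathcal W\,(\eta+1/k),$$

until $D$ reaches $\widetilde\Theta(kd)$, beyond which it is zero. Thus fully converged PAVEs with $\mathcal Wd$ coordinates rank only as well as a random sketch with about $\mathcal W/k$ coordinates. The lower bound allows arbitrary initializations and training algorithms. It makes all auxiliaries wrong at once, so neither reference tasks nor an oracle choice of auxiliary can avoid it. A majority vote that uses no references attains the upper bound.

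## 1 INTRODUCTION

Choosing among independently developed models is expensive when each must be run on every new task. The learnware paradigm (Zhou, 2016) replaces these runs by comparisons of stored specifications. A PAVE specification (Tan et al., 2025; Shi et al., 2026) is the update obtained by fine-tuning an auxiliary network on a model's outputs or on a task's labels. Candidates are ordered by the cosine between their updates and the task's update.

Anonymous (2027) applies PAVE to heterogeneous language models and finds *complementarity*: different auxiliaries succeed on different tasks. That work proposes a reference-guided vote, RG-MAV, and asks when similarity of parameters reflects which candidate is better. Its theorem concerns how often two tasks agree on an ordering. As its authors note, this does not establish that an auxiliary's ranking is accurate. It leaves open whether better training could remove the failures, how many auxiliaries are needed, and how much references can add.

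We settle these questions, up to logarithms, in the teacher–student model of two-layer networks. We do not linearize training, and we judge a ranking by the candidates' true risks.

The obstruction comes from heterogeneity. Networks with nearly the same behavior can have unrelated features, while each unit of a converged auxiliary must copy a single feature. We show that the fine-tuned weights for such networks overlap by only about $\eta+1/k$, at any width. A poor candidate can match this overlap through coincidences on the same fraction of the units. The number of coincidences required is $D$, which we call the *effective dimension* of the pool.

The paper makes three contributions:

- It identifies the optimal error exponent of PAVE ranking and the number of auxiliaries needed for error-free ranking (Section 2).
- It proves that weight similarity collapses under every training algorithm that converges, and that all auxiliaries can prefer the worse candidate together (Section 3).
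- It constructs auxiliaries whose majority vote attains this limit (Section 4).

## 2 MODELING COMPLEMENTARITY

Throughout, $c,C>0$ are absolute constants that may change between occurrences. Matrix norms and inner products are Frobenius unless marked otherwise.

### 2.1 SETUP

**Tasks and candidates.** Let $\mathbb V$ be the set of $d\times k$ matrices with orthonormal columns. A frame $U=(u_1,\dots,u_k)\in\mathbb V$ defines the behavior

$$f_U(z)=\sum_{i=1}^k\langle u_i,z\rangle_+,\qquad z\sim N(0,I_d).$$

Both tasks and candidates have this form. We call the $u_i$ *features*.

**Evaluation score.** Candidate $V$ has score $s(U,V)=\operatorname{Corr}(f_U,f_V)$ on task $U$. Put $\nu=2-2/\pi$. Its squared risk is $\nu k(1-s)/2$, so scores and risks give the same ranking.

For standard Gaussians $g,g'$ with correlation $\rho$, we have $4\operatorname{Cov}(g_+,g'_+)=\rho+\kappa(\rho)$, where $\kappa(\rho)=\frac2\pi\int_0^\rho\arcsin t\,dt$. Hence, with $M=U^\top V$,

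$$s(U,V)=\frac1{\nu k}\Big(\mathbf 1^\top M\mathbf 1+\sum_{i,i'}\kappa(M_{ii'})\Big),\qquad \frac{\rho^2}{\pi}\le\kappa(\rho)\le\Big(1-\frac2\pi\Big)\rho^2. \tag{1}$$

The bounds hold because $\kappa$ is a power series in $\rho^2$ with nonnegative coefficients.

**Auxiliary models.** An auxiliary of width $W=mk$, with $m$ an integer, has trainable weights $X\in\mathbb R^{W\times d}$ with rows $x_j$. Its output layer is frozen, and it computes

$$F_X(z)=\frac{k}{\sqrt W}\sum_{j=1}^W\langle x_j,z\rangle_+ .$$

Let $\mathcal M(U)$ be the set of minimum-norm solutions of $F_X=f_U$.

**Lemma 2.1 (Converged weights).** *$\mathcal M(U)$ consists of the matrices with rows $u_{i(j)}/\sqrt W$ in which each feature occurs exactly $m$ times. All of them have norm one.*

**Fine-tuning.** A *pool* has $l$ auxiliaries, with widths $W_a$ and initial weights $X_a^0$. A *run* on $f_U$ returns weights $X_a(U)$ for every $a$. It may be any measurable function of $f_U$, a seed shared by all runs, and fresh randomness such as training data. As in PAVE, tasks and candidates are processed by the same procedure. We require only the following.

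**Assumption (C) (Convergence with slack $\eta$).** Every run satisfies $\operatorname{dist}(X_a(U),\mathcal M(U))^2\le\eta$ for every $a$.

The PAVE is $p_a(U)=X_a(U)-X_a^0$. Auxiliary $a$ prefers the candidate $V$ with the larger $\cos(p_a(U),p_a(V))$. A cosine involving the zero vector is set to zero.

**Voting rules.** A *voting rule* returns one of two candidates or a tie. It may use any information, including the true scores. Its only restriction is that if all auxiliaries strictly prefer one candidate, it cannot return the other. This covers the pairwise decisions of RG-MAV with any reference pool, nonnegative averages of cosines, and an oracle that picks the best auxiliary for each task and pair.

### 2.2 RESULTS

**Definition 2.2 (Effective dimension and minimax error).** Set

$$D_a=W_a(\eta+1/k),\qquad D=\sum_{a=1}^lD_a.$$

The error of a pool and voting rule is the supremum, over triples with $s(U,V^+)\ge s(U,V^-)+\varepsilon$, of the probability of not returning $V^+$. Let $\mathcal E(\varepsilon)$ be its infimum over all voting rules and all pools with the given widths that satisfy (C).

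We assume from now on that $k\ge C$ is even, $d\ge Ck$, and $0\le\eta\le c$.

**Theorem 2.3 (The effective dimension determines the ranking error).** *Let $l\le k$ and $Ck^{-1/4}\le\varepsilon\le1/5$, and suppose every $D_a\ge C\varepsilon^{-2}$.*

*(i) If $D\le ckd/\log^3k$, then*

$$\exp(-CD\log^3k)\ \le\ \mathcal E(\varepsilon)\ \le\ \exp(-c\varepsilon^2D).$$

*(ii) If $D\ge C\varepsilon^{-2}kd\log k$, then $\mathcal E(\varepsilon)=0$.*

The theorem combines Theorems 3.3 and 4.2. A Gaussian sketch of the behaviors with $n$ coordinates has error $e^{-\Theta(n)}$ at a fixed gap, which explains the name of $D$.

Three consequences follow, at a fixed gap and up to logarithms. First, the exponent depends on the number of units and not on the number of parameters per unit. Second, convergence is costly: allowing slack $\eta$ multiplies the best exponent by $1+\eta k$. Third, with optimally designed auxiliaries, knowing which one to trust does not improve on the exponent of majority voting.

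**Corollary 2.4 (How many auxiliaries are needed).** *Consider deterministic auxiliaries of equal width with $D_1\ge d$. The least number $l^\star$ for which some pool and voting rule order every pair with gap at least $1/5$ correctly, on every task, satisfies*

$$\frac{ckd}{D_1\log^3k}\le l^\star\le\Big\lceil\frac{Ckd\log k}{D_1}\Big\rceil .$$

*For any pool smaller than the left side, all but a $1/k$ fraction of tasks have such a pair that every auxiliary misorders.*

At full convergence, the total width needed is therefore $\widetilde\Theta(k^2d)$, although width $k$ fits every task exactly.

## 3 THEORETICAL ANALYSIS

The lower bound uses one distribution of tasks and candidates for all pools. Proofs are in Appendix B.

### 3.1 COLLAPSE OF WEIGHT SIMILARITY

Let $\mathbb O=\{O\in SO(k):O\mathbf 1=\mathbf 1\}$, a copy of $SO(k-1)$. Given a task $U$, define the *good candidate* $V^+=UO$, where $O$ is uniform on $\mathbb O$. By (1),

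$$s(U,V^+)\ge(1+1/\pi)/\nu>0.96. \tag{2}$$

For an absolute constant $C_1\ge8$ fixed in Lemma B.1, put

$$\tau=C_1\Big(\eta+\frac{\log k}{k}\Big).$$

**Theorem 3.1 (Similar behaviors receive nearly orthogonal weights).** *Let $U$ be uniform on $\mathbb V$. Under (C), for every width, seed and training algorithm,*

$$\Pr\big[\,|\langle X_a(U),X_a(V^+)\rangle|>\tau\,\big]\le2k^{-4}.$$

An algorithm may assign features to units in any way it likes. No such choice keeps a constant overlap. With zero initialization, any candidate whose cosine exceeds $2\tau$ typically outranks the good one.

### 3.2 UNANIMOUS REVERSAL OF PAIRWISE ORDERS

**Setup.** Draw an anchor frame $H=(h_1,\dots,h_k)$ uniformly from $\mathbb V$. Draw independent uniform $k$-frames $Z,Z'$ in the orthogonal complement of its span. Set

$$U=\tfrac1{10}H+\tfrac{\sqrt{99}}{10}Z,\qquad V^-=\tfrac1{10}H+\tfrac{\sqrt{99}}{10}Z',\qquad V^+=UO. \tag{3}$$

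The task $U$ is uniform. The *poor candidate* $V^-$ behaves very differently from it, but their features are slightly correlated.

The runs on $U$ and $V^-$ are conditionally independent and identically distributed given $H$. By a collision argument, they assign features in the same way on $O(\tau W_a)$ units of every auxiliary with probability $e^{-\widetilde O(D)}$. These units alone contribute more than $\tau$ to each overlap. The next lemma prevents the remaining coordinates from cancelling this gain in any auxiliary. It is a probabilistic form of the robust OR method of Narang & Tang (2026).

**Lemma 3.2 (Simultaneous near-nonnegativity).** *Let $\xi,\xi'$ be i.i.d., and let $\phi_1,\dots,\phi_l$ be vector-valued maps with $\|\phi_a\|^2\le T$, where $T\ge2$. Then*

$$\Pr\big[\langle\phi_a(\xi),\phi_a(\xi')\rangle>-1\text{ for all }a\big]\ge\exp\big(-Cl\log(2l)\log^2T\big).$$

**Theorem 3.3 (All auxiliaries fail together).** *Assume (C), $l\le k$ and $D\log^3k\le ckd$. Fix any seed and any measurable set $\mathcal T\subseteq\mathbb V$ of uniform measure at least $1/k$. Under (3), with probability at least $\exp(-CD\log^3k)$,*

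$$U\in\mathcal T,\qquad s(U,V^+)\ge0.96,\qquad s(U,V^-)\le0.74,$$

*and every auxiliary strictly prefers $V^-$. If $D\log^3k\le cd$, then $0.74$ can be replaced by $0.02$.*

The auxiliaries may be dependent, and may even be designed jointly to cover one another's errors.

## 4 SORTED ASSIGNMENT VOTING: ATTAINING THE LIMIT

The construction uses the freedom in Lemma 2.1 to make the small surviving overlap proportional to the true score. Proofs are in Appendix C.

### 4.1 METHODOLOGY

Each auxiliary starts from $X^0=0$ and has its own independent randomness. We suppress the index $a$.

**Sorted assignment.** Split the $W=mk$ units into $m$ blocks of size $k$. For each block $b$, the seed holds independent $g_b\sim N(0,I_d)$ and $t_b\sim\mathrm{Unif}[0,1]$. A run on $f_U$ draws a fresh $g'_b\sim N(0,I_d)$ and forms

$$z_b=\sqrt{t_b}\,g_b+\sqrt{1-t_b}\,g'_b.$$

The $k/2$ features with the largest $\langle u_i,z_b\rangle$ fill the first half of the block, and the others fill the second half. Each half is ordered by a fresh uniform permutation. This defines $Y(U)\in\mathcal M(U)$.

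**Using the slack.** The seed also holds an independent $\mathbb R^{W\times d}$-valued field $\Gamma$ on behaviors. Its coordinates are independent centered Gaussian processes with covariance $s(U,V)$. The run returns

$$X(U)=Y(U)+\sqrt\eta\,S(U),\qquad S(U)=\Gamma(f_U)/\|\Gamma(f_U)\|.$$

This satisfies (C). When $\eta=0$, it is an exact minimum-norm fit.

**Pairwise voting.** Auxiliary $a$ casts a vote of weight $W_a$ for the candidate it prefers. With equal widths this is ordinary majority voting.

### 4.2 GUARANTEES

Put $\gamma=\eta+\nu/k$ and $\hat s(U,V)=\frac{1+\eta}{\gamma}\cos(X(U),X(V))$. This rescaling does not change preferences.

**Lemma 4.1 (The cosine estimates the true score).** *For all $U,V\in\mathbb V$ and $Ck^{-1/4}\le u\le1$, two runs of auxiliary $a$ satisfy*

$$\Pr\big[\,|\hat s(U,V)-s(U,V)|>u\,\big]\le C\exp(-cu^2D_a).$$

**Theorem 4.2 (Majority voting attains the limit).** *Let $Ck^{-1/4}\le\varepsilon\le1$, and suppose every $D_a\ge C\varepsilon^{-2}$.*

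*(i) For every task and candidate pair with gap at least $\varepsilon$, the vote errs with probability at most $\exp(-c\varepsilon^2D)$.*

*(ii) If $D\ge C\varepsilon^{-2}kd\log k$, there is a deterministic pool satisfying (C) whose vote is correct on all such triples simultaneously.*

No assumption on a task population is needed.

## 5 CONCLUSION

In two-layer feature learning, the ranking power of a pool of PAVEs is governed by its total width times $\eta+1/k$. When each auxiliary's effective dimension is well below $kd$, no training algorithm satisfying (C) makes a single auxiliary reliable on all candidate pairs. Complementarity is then necessary. It is also sufficient, because effective dimensions add under majority voting. Appendix D states the limits of these conclusions.

## A RELATED WORK

**PAVE and task vectors.** Existing explanations of PAVE use linearized fine-tuning (Shi et al., 2026; Anonymous, 2027) or agreement between tasks in an isotropic population (Anonymous, 2027). Near-orthogonality of task vectors is a familiar empirical observation (Ilharco et al., 2023). We know of no earlier bound on PAVE ranking error that covers all converged training algorithms and all votes, or that determines the required pool size.

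**Weights versus functions.** Petersen et al. (2021) and Berner et al. (2019) show that close functions need not have close parameters. Dym et al. (2024) show that symmetries can rule out a continuous choice of representative. These results concern closeness, whereas a ranking can be correct even when all cosines are tiny, as Theorem 4.2 shows. Theiss et al. (2026) study how minimum-norm selection constrains representations. Nissen Gonzalez et al. (2026) compare weights through a symmetry-invariant similarity.

Our network model is that of Safran & Shamir (2018). Descriptions of exact fits by duplicated units appear in Şimşek et al. (2021). The rotation invariance behind (2) is visible in the Hermite expansion of the risk in Ge et al. (2018).

**Proof techniques.** The idea behind Lemma 3.2 is due to earlier work. It follows the geometric lemma of Balister et al. (2024) and the method of Narang & Tang (2026), and the short proof below uses a polynomial of Newman's (1964) type. Lemma B.1 combines the Hubbard–Stratonovich transformation with a standard entropy inequality. Section 4 builds on random-hyperplane rounding (Goemans & Williamson, 1995), Gaussian covariance interpolation and Johnson–Lindenstrauss sketching.

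## B THE LOWER BOUND

### B.1 CLASSICAL TOOLS

**F1. Concentration.** If $\Phi$ is $L$-Lipschitz on $SO(n)$ or on the unit sphere of $\mathbb R^n$, with $n\ge3$, then under the uniform measure $\log\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le C\lambda^2L^2/n$ for all real $\lambda$ (Meckes, 2019; Vershynin, 2018).

**F2. Entropy inequality.** For probability measures $\mu',\mu$ and bounded $\Phi$, we have $\mathbb E_{\mu'}\Phi\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^\Phi$.

**F3. Positive moments.** For i.i.d. $\xi,\xi'$, bounded maps $\phi_a$ and integers $n_a\ge0$,

$$\mathbb E\prod_a\langle\phi_a(\xi),\phi_a(\xi')\rangle^{n_a}=\Big\|\mathbb E\bigotimes_a\phi_a(\xi)^{\otimes n_a}\Big\|^2\ge0.$$

**F4. Permutations.** For a uniform permutation $\varpi$ of $[n]$ and functions $\varphi_j\ge0$ (Carlen et al., 2006),

$$\mathbb E\prod_{j=1}^n\varphi_j(\varpi(j))\le\prod_{j=1}^n\Big(\frac1n\sum_{i=1}^n\varphi_j(i)^2\Big)^{1/2}.$$

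**F5. Bernstein's inequality.** The average of $n$ i.i.d. variables with subexponential norm at most $C$ deviates from its mean by more than $x$ with probability at most $2e^{-cn\min(x^2,x)}$ (Vershynin, 2018).

**F6. Gaussian signs.** Standard Gaussians with correlation $\rho$ satisfy $\mathbb E[\operatorname{sign}(g)\operatorname{sign}(g')]=\frac2\pi\arcsin\rho$.

### B.2 CONVERGED WEIGHTS

*Proof of Lemma 2.1.* Suppose $F_X=f_U$, and put $y_j=kx_j/\sqrt W$. Whenever $\langle u_i,z\rangle\le0$ for all $i$, we must have $\langle y_j,z\rangle\le0$ for all $j$. Hence $y_j=\sum_ib_{ji}u_i$ with $b_{ji}\ge0$.

Taking $z=u_i$ gives $\sum_jb_{ji}=1$. Taking $z=u_i-u_{i'}$ with $i\ne i'$ gives $\sum_j(b_{ji}-b_{ji'})_+=1$. Together these force $b_{ji}b_{ji'}=0$, so each unit carries at most one feature.

If $n_i$ units carry feature $i$, then $\sum_in_i\le W$ and

$$\sum_{j,i}b_{ji}^2\ge\sum_i\frac1{n_i}\ge\frac{k^2}{W}.$$

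Equality holds exactly when every $n_i=m$ and every nonzero $b_{ji}=1/m$. All such matrices fit $f_U$. □

In particular, $f_U$ determines its set of features.

### B.3 COLLAPSE UNDER CONDITIONING

Fix the seed for the rest of Appendix B. Fix a frame $U_0$ and an auxiliary. Let $\mu$ be the law of $\xi=(O,\omega)$, where $O$ is uniform on $\mathbb O$ and $\omega$ is the fresh randomness of a run on $U_0O$. Write $X=X(\xi)$ for the output, so $\|X\|\le2$.

**Lemma B.1.** *There is an absolute $C_1\ge8$ with the following property. If $\mu(\mathcal C)\ge k^{-4k}$ and $\xi,\xi'$ are drawn independently from $\mu(\cdot\mid\mathcal C)$, then each of the events $\langle X,X'\rangle>\tau$ and $\langle X,X'\rangle<-\tau$ has probability at most $k^{-4}$.*

*Proof.* **Step 1: means under a change of measure.** We claim that every probability measure $\mu'\ll\mu$ satisfies

$$\|\mathbb E_{\mu'}X\|^2\le C\Big(\eta+\frac{\log k}{k}+\frac{\mathrm{KL}(\mu'\|\mu)}{k^2}\Big). \tag{4}$$

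Let $G$ be a matrix of norm one with rows $g_j$, and put

$$\Phi(O)=\max_{Y\in\mathcal M(U_0O)}\langle Y,G\rangle .$$

By (C), $\langle X,G\rangle\le\Phi(O)+\sqrt\eta$. For a fixed assignment of features to units, replacing $O$ by $O'$ moves $Y$ by $\|O-O'\|/\sqrt k$. So $\Phi$ is $k^{-1/2}$-Lipschitz.

Each column of $O$ equals $\mathbf 1/k$ plus $\sqrt{1-1/k}$ times a uniform unit vector in $\mathbf 1^\perp$. By F1, the columns $u_i$ of $U_0O$ satisfy $\mathbb E\max_i\langle u_i,g\rangle\le C\|g\|\sqrt{\log k/k}$. Since $\sum_j\|g_j\|\le\sqrt W$, it follows that $\mathbb E\Phi\le C\sqrt{\log k/k}$.

Apply F2 to $\lambda(\Phi-\mathbb E\Phi)$, bound the last term by F1, and optimize over $\lambda>0$. This gives $\mathbb E_{\mu'}\Phi\le\mathbb E\Phi+C\sqrt{\mathrm{KL}(\mu'\|\mu)}/k$. Maximizing over $G$ proves (4).

**Step 2: decoupling two runs.** Let $\Lambda(t)=\log\mathbb Ee^{t\langle X,X'\rangle}$ for $0\le t\le k$. By F3, $\Lambda\ge0$. Tilt the law of $(\xi,\xi')$ by the density $e^{t\langle X,X'\rangle-\Lambda(t)}$, which is at most $e^{4t}$.

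Under the tilted law, let $R=\sqrt t(X+X')+N$, where $N$ is an independent standard Gaussian matrix. The cross term cancels in the joint density:

$$e^{t\langle X,X'\rangle-\frac12\|R-\sqrt t(X+X')\|^2}=e^{-\frac12\|R\|^2}\;e^{\sqrt t\langle R,X\rangle-\frac t2\|X\|^2}\;e^{\sqrt t\langle R,X'\rangle-\frac t2\|X'\|^2}.$$

Given $R$, the two runs are therefore i.i.d. with some law $\mu_R$. Since $\Lambda'(t)$ is the tilted mean of $\langle X,X'\rangle$,

$$\Lambda'(t)=\mathbb E\|\mathbb E_{\mu_R}X\|^2.$$

Still under the tilted law,

$$\mathbb E\,\mathrm{KL}(\mu_R\|\mu)=\mathrm{KL}(\mathrm{Law}(\xi)\|\mu)+I(\xi;R)\le(4t+4k\log k)+8t.$$

Here we used $I(\xi;R)\le I(\xi,\xi';R)\le\frac t2\mathbb E\|X+X'\|^2$.

By (4), $\Lambda'(t)\le C'(\eta+\log k/k)$ on $[0,k]$. Thus $\Lambda(k)\le C'(k\eta+\log k)$. With $C_1=C'+8$, Markov's inequality gives the upper tail. By F3, $\mathbb Ee^{-k\langle X,X'\rangle}\le\mathbb Ee^{k\langle X,X'\rangle}$, which gives the lower tail. □

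*Proof of Theorem 3.1.* The pair $(U,V^+)$ has the law of $(U_0O,U_0O')$, where $U_0,O,O'$ are independent and uniform. Condition on $U_0$ and apply Lemma B.1 with $\mathcal C$ the whole space. □

### B.4 SIMULTANEOUS NEAR-NONNEGATIVITY

*Proof of Lemma 3.2.* Let $q=\lceil\log_4(2l+2)\rceil$, and define

$$P(x)=\prod_{r=0}^{\lceil\log_2T\rceil}(1+2^{-r}x)^{2q},\qquad Q=1+P.$$

The polynomial $Q$ has nonnegative coefficients, and $Q\ge1$ on $\mathbb R$.

For $x\in[1,T]$, some $2^{-r}x$ lies in $[1/2,1]$, so $P(-x)\le9^{-q}P(x)$. Also $P(x)\ge4^q$. Therefore

$$Q(-x)\le2\cdot4^{-q}Q(x)\le\frac{Q(x)}{l+1}\qquad(1\le x\le T). \tag{5}$$

Now consider

$$F(x_1,\dots,x_l)=\sum_a\big(Q(x_a)-Q(-x_a)\big)\prod_{b\ne a}Q(x_b)=\Big(l-\sum_a\frac{Q(-x_a)}{Q(x_a)}\Big)\prod_bQ(x_b).$$

The first expression shows that $F$ has nonnegative coefficients. The second shows that $F\le lQ(T)^l$ on $[-T,T]^l$. By (5), it also shows that $F\le-1$ there whenever some $x_a\le-1$.

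Substitute $x_a=\langle\phi_a(\xi),\phi_a(\xi')\rangle$, and let $p$ be the probability in the lemma. By F3,

$$0\le\mathbb EF\le p\,lQ(T)^l-(1-p).$$

Hence $p\ge(1+lQ(T)^l)^{-1}$. Finally, $\log Q(T)\le C\log(2l)\log^2T$. □

### B.5 PROOF OF THEOREM 3.3

Our standing assumptions let us take $\tau\le10^{-5}$ and $\eta\le1/800$. Note that $\tau\ge8/k$ and $l\le D$. We regard a run as its input frame together with its fresh randomness.

**Step 1: the good candidate.** The *coarse label* of a run is the list of integers

$$\big\lfloor\|X_a\|^2/\tau\big\rfloor,\qquad\big\lfloor\|X_a-X_a^0\|/\tau\big\rfloor,\qquad a=1,\dots,l.$$

Both $\|X_a\|^2$ and $\|X_a-X_a^0\|$ range over intervals of length at most $4$, whatever $X_a^0$ is. Each integer thus takes at most $4/\tau+2\le k$ values, and there are at most $k^{2l}$ labels.

Let $\mathcal A^+$ be the event that the runs on $U$ and $V^+$ have the same coarse label and

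$$\langle X_a(U),X_a(V^+)\rangle\le\tau\quad\text{for all }a. \tag{6}$$

Call the run on $U$ *typical* if, conditionally on it, $\mathcal A^+$ has probability at least $\beta=\frac12k^{-2l-2}$.

To bound the probability of being typical, represent $(U,V^+)$ as $(U_0O,U_0O')$ and condition on $U_0$. Given the first run, the law of the second does not depend on $U_0$. The label classes of probability below $k^{-2l-2}$ have total probability at most $k^{-2}$.

Every other class $\mathcal C$ satisfies the hypothesis of Lemma B.1, because $l\le k$. Two independent runs from $\mathcal C$ violate (6) with probability at most $lk^{-4}\le k^{-3}$. By Markov's inequality, all but a $2k^{-3}$ fraction of $\mathcal C$ is typical.

A run is thus typical with probability at least $1-k^{-2}-2k^{-3}\ge1-1/(2k)$. Let $\mathcal G$ be the set of typical runs whose frame lies in $\mathcal T$. Then $\Pr(\mathcal G)\ge1/(2k)$.

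**Step 2: the poor candidate.** Condition on $H$. The runs on $U$ and $V^-$ are then i.i.d. Put $n_a=\lceil6000\tau W_a\rceil$, so that $n_a\le6001\tau W_a\le W_a/2$.

By (C) and Markov's inequality, at least half of the vectors $\sqrt{W_a}\,x_j$ lie within $\sqrt{2\eta}\le1/20$ of a feature. Feature $i$ has inner product $1/10$ with $h_i$. So there are a set $I_a$ of $n_a$ units and a map $\iota_a:I_a\to[k]$ such that

$$\langle x_j,h_{\iota_a(j)}\rangle\ge\frac1{20\sqrt{W_a}}\qquad(j\in I_a). \tag{7}$$

Choose the first such pair $(I_a,\iota_a)$ in a fixed order. The *fine label* of a run consists of its coarse label and these $l$ pairs.

There are at most $(eW_ak/n_a)^{n_a}\le k^{2n_a}$ choices of each pair. The number $L$ of fine labels therefore satisfies

$$\log L\le2\Big(l+\sum_an_a\Big)\log k\le CD\log^2k.$$

By Cauchy–Schwarz, both runs lie in $\mathcal G$ and share their fine label with probability at least

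$$\frac{\mathbb E[\Pr(\mathcal G\mid H)^2]}{L}\ge\frac1{4k^2L}.$$

Condition on $H$, on this event and on the shared label. The two runs remain i.i.d. Let $G_a$ have rows $h_{\iota_a(j)}/\sqrt{n_a}$ for $j\in I_a$ and zero rows elsewhere. Then $\|G_a\|=1$, and by (7) both runs satisfy

$$\langle X_a,G_a\rangle\ge\frac1{20}\sqrt{n_a/W_a}\ge\sqrt{15\tau}.$$

Let $X_a^\perp$ be the component of $X_a$ orthogonal to $G_a$. Apply Lemma 3.2 with $\phi_a=X_a^\perp/\sqrt\tau$ and $T=4/\tau\le k$. With conditional probability at least $\exp(-Cl\log^3k)$,

$$\langle X_a(U),X_a(V^-)\rangle\ge15\tau-\tau=14\tau\quad\text{for all }a. \tag{8}$$

Given the run on $U$, the run on $V^+$ is independent of $H$ and of the run on $V^-$. Consequently, with probability at least

$$\frac{\beta}{4k^2L}\exp(-Cl\log^3k)\ge\exp(-C''D\log^3k), \tag{9}$$

we have $U\in\mathcal T$, all three runs share a coarse label, and both (6) and (8) hold.

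**Step 3: from overlaps to cosines.** Work on this event and fix $a$. Let $x,y,z$ be the weights fitted to $U,V^+,V^-$, respectively. Let $r_x,r_y,r_z$ be the norms of the corresponding PAVEs, and put $\Delta=\|x-y\|^2$.

The weights have norms in $[0.96,1.04]$, so (6) gives $1\le\Delta\le5$. The numbers $r_x,r_y,r_z$ differ by at most $\tau$, and $r_x+r_y\ge\sqrt\Delta\ge1$. Hence all three exceed $1/4$, and $r_y/r_z\le1+4\tau$.

The shared label also gives $\|z\|^2\le\|y\|^2+\tau$. With (6) and (8), this yields $\|x-z\|^2\le\Delta-25\tau$. By the law of cosines,

$$
\begin{aligned}
2r_x\big(1-\cos(p_a(U),p_a(V^-))\big)&=\frac{\|x-z\|^2-(r_x-r_z)^2}{r_z}\\
&\le\frac{(\Delta-25\tau)(1+4\tau)}{r_y}\le\frac{\Delta-5\tau}{r_y}\\
&<\frac{\Delta-(r_x-r_y)^2}{r_y}=2r_x\big(1-\cos(p_a(U),p_a(V^+))\big).
\end{aligned}
$$

Thus every auxiliary strictly prefers $V^-$.

**Step 4: the true scores.** The bound for $V^+$ is (2). For $V^-$,

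$$M=U^\top V^-=0.01\,I+0.99\,Z^\top Z'.$$

Given $H$ and $Z$, the quantity $\|Z^\top Z'\|$ is a $1$-Lipschitz function of a uniform rotation in $SO(d-k)$. Its mean is at most $k/\sqrt{d-k}\le0.02\sqrt k$. By F1, $\|M\|\le0.05\sqrt k$ except with probability $e^{-ckd}$. Since $\mathbf 1^\top M\mathbf 1\le k$, equation (1) then gives $s(U,V^-)\le1.001/\nu<0.74$.

Moreover, $\mathbf 1^\top Z^\top Z'\mathbf 1/k$ is the inner product of two independent uniform unit vectors in dimension $d-k$. It exceeds $0.01$ with probability at most $e^{-cd}$. Outside both exceptional events, $s(U,V^-)\le0.021/\nu<0.02$.

Under the respective hypotheses on $D$, the exceptional probability is at most half the right side of (9). Subtracting it proves the theorem. □

## C THE UPPER BOUND

### C.1 PROOF OF LEMMA 4.1

Let $Y,S,X$ belong to the run on $U$, and $Y',S',X'$ to the run on $V$. Put $M=U^\top V$. Then

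$$\langle Y,Y'\rangle=\frac1{mk}\sum_{b=1}^mB_b,\qquad B_b=\sum_{j\in\text{block }b}M_{i(j),i'(j)},$$

where $i(j)$ and $i'(j)$ are the two assignments. The $B_b$ are i.i.d.

**Mean of a block.** Let $\sigma,\sigma'\in\{\pm1\}^k$ record which half each feature enters, with $+1$ for the first half. Averaging over the permutations gives

$$\mathbb E[B_b\mid\sigma,\sigma']=\frac{\mathbf 1^\top M\mathbf 1+\sigma^\top M\sigma'}{k}.$$

Let $\theta_i=\operatorname{sign}\langle u_i,z_b\rangle$, and define $\theta'$ in the same way for the second run. Given $t_b$, the Gaussians defining $\theta_i$ and $\theta'_{i'}$ have correlation $t_bM_{ii'}$. By F6,

$$M_{ii'}\,\mathbb E[\theta_i\theta'_{i'}]=\frac2\pi\int_0^1M_{ii'}\arcsin(tM_{ii'})\,dt=\kappa(M_{ii'}).$$

By (1), replacing $\sigma,\sigma'$ with $\theta,\theta'$ would make the mean exactly $\nu s(U,V)$.

The $\theta_i$ are independent uniform signs, and $\sigma$ differs from $\theta$ in exactly $|\sum_i\theta_i|/2$ places. Hence $\mathbb E\|\sigma-\theta\|^2\le2\sqrt k$. Since $\|M\|_{\rm op}\le1$,

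$$|\mathbb EB_b-\nu s(U,V)|\le\frac{\mathbb E\|\sigma-\theta\|+\mathbb E\|\sigma'-\theta'\|}{\sqrt k}\le3k^{-1/4}. \tag{10}$$

**Tails of a block.** Given $\sigma,\sigma'$, the variable $B_b$ is a sum of two independent terms of the form $\sum_jA_{j,\varpi(j)}$. Here $A$ is an $n\times n$ submatrix of $M$, with $n=k/2$, and $\varpi$ is a uniform permutation.

Since $\|A\|_{\rm op}\le1$, we have $|A_{ji}|\le1$, $|\sum A_{ji}|\le n$ and $\sum A_{ji}^2\le n$. Using F4 and the bound $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp\Big(\pm\frac12\sum_jA_{j,\varpi(j)}\Big)\le\exp\Big(\frac{|\sum A_{ji}|+\sum A_{ji}^2}{2n}\Big)\le e.$$

Thus $\mathbb Ee^{\pm B_b/2}\le e^2$.

Let $k^{-1/4}\le u\le1$ and write $s=s(U,V)$. Apply F5 with $x=uk\gamma$. Since $k\gamma\ge1$, we have $\min(x^2,x)\ge u^2k\gamma$. Together with (10), this gives

$$|\langle Y,Y'\rangle-\nu s/k|\le4u\gamma$$

except with probability $2e^{-cu^2W\gamma}$.

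**The slack term.** Apply F5 to the inner product and squared norms of $\Gamma(f_U)$ and $\Gamma(f_V)$. It gives $|\langle S,S'\rangle-s|\le u$ except with probability $Ce^{-cu^2Wd}$.

Each of $S,S'$ is uniform on the unit sphere and independent of $(Y,Y')$. By F1, the four inner products between $\{Y,Y'\}$ and $\{S,S'\}$ are at most $u\sqrt\gamma$ in absolute value, except with probability $Ce^{-cu^2\gamma Wd}$.

On all these events,

$$|\langle X,X'\rangle-\gamma s|\le7u\gamma,\qquad\big|\|X\|^2-(1+\eta)\big|\le2u\gamma,$$

and the same norm bound holds for $X'$. As $\gamma\le1/4$, it follows that $|\hat s-s|\le Cu$. Both $W\gamma$ and $Wd$ are at least $D_a$, so rescaling $u$ proves the lemma. □

### C.2 PROOF OF THEOREM 4.2

**Part (i).** Call an auxiliary *accurate* on a pair of runs if $|\hat s-s|\le\varepsilon/4$. By Lemma 4.1 and the bound $D_a\ge C\varepsilon^{-2}$, it is inaccurate with probability at most $e^{-c\varepsilon^2D_a}$. These events are independent across auxiliaries.

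The voting weights are proportional to the $D_a$. A union bound over subsets gives

$$\Pr[\text{inaccurate auxiliaries hold at least }1/4\text{ of the weight}]\le2^le^{-c\varepsilon^2D/4}\le e^{-c'\varepsilon^2D}, \tag{11}$$

because $l\le\varepsilon^2D/C$.

Apply (11) to $(U,V^+)$ and to $(U,V^-)$. Outside the two exceptional events, more than half of the weight is accurate on both pairs. Those auxiliaries strictly prefer $V^+$.

**Part (ii).** Let $\mathcal N\subset\mathbb V$ be a $k^{-2}$-net of size at most $e^{Ckd\log k}$. Perform one run at each net point, with a common seed. By (11) and the hypothesis on $D$, there is an outcome in which more than $3/4$ of the weight is accurate on every pair of distinct net points. Fix this outcome.

Given a behavior, order its features lexicographically to obtain $U$. Let $\widehat U$ be the nearest net point, with ties broken in a fixed order. Each auxiliary applies its stored assignment for $\widehat U$ to the columns of $U$ and adds $\sqrt\eta\,S(\widehat U)$. This procedure is deterministic and satisfies (C).

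Its output lies within $k^{-2}$ of the stored output. Passing from net points to actual frames therefore changes cosines by $O(k^{-2})$ and $\hat s$ by $O(1/k)$. It changes $s$ by $O(k^{-2})$, because $\|f_U-f_{\widehat U}\|_{L^2}\le\sqrt k\,\|U-\widehat U\|$ and $\operatorname{Var}f_U=\nu k/4$. For large $k$ these changes total less than $\varepsilon/8$.

Now take any triple with gap at least $\varepsilon$. Since $s(U,V^-)\le1-\varepsilon$, the frames $U$ and $V^-$ have different net points. So more than $3/4$ of the weight has

$$\hat s(U,V^-)\le s(U,V^-)+3\varepsilon/8.$$

Likewise, more than $3/4$ of the weight has

$$\hat s(U,V^+)\ge s(U,V^+)-3\varepsilon/8.$$

This remains true if $U$ and $V^+$ share a net point, since every cosine is then $1-O(k^{-2})$ and so $\hat s(U,V^+)\ge1$. More than half of the weight satisfies both inequalities and prefers $V^+$. □

### C.3 PROOFS OF THEOREM 2.3 AND COROLLARY 2.4

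On the event of Theorem 3.3, the score gap is at least $0.22$ and no voting rule returns $V^+$. Take $\mathcal T=\mathbb V$ and average over the seed. The worst-case error is at least the probability of this event, which gives the lower bound in Theorem 2.3. Theorem 4.2 gives the upper bounds in both statements.

For the corollary's lower bound, suppose $l<ckd/(D_1\log^3k)$. Since $D_1\ge d$, we have $l\le k$, so Theorem 3.3 applies. If the tasks with no unanimously misordered pair had measure at least $1/k$, taking them as $\mathcal T$ would contradict that theorem. □

## D INTERPRETATION AND SCOPE

**Where the information is lost.** The limit comes from comparing weights by cosine. When $\eta=0$, put $\rho_{jj'}=W\langle x_j,x'_{j'}\rangle$. Lemma 2.1 and (1) give

$$s(U,V)=\frac{k}{\nu W^2}\sum_{j,j'}\big(\rho_{jj'}+\kappa(\rho_{jj'})\big).$$

A comparison that ignores the order of the units thus recovers the score from one auxiliary of width $k$. Cosine voting needs total width $\widetilde\Theta(k^2d)$ merely to order all well-separated pairs.

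**What is not proved.** The results concern two-layer networks with Gaussian inputs, orthonormal features and a frozen output layer. They do not show that this mechanism causes the failures observed in language models. They also do not cover training that stays far from a minimum-norm fit, such as the lazy regime.

The procedure in Section 4 establishes attainability by choosing among fits using the features of the behavior. We do not claim that gradient descent makes the same choice. The constants are not optimized, the exponents in Theorem 2.3 differ by a factor $\log^3k$ at a fixed gap, and the optimal dependence on a shrinking gap $\varepsilon$ remains open.
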